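# Sharp Agnostic Rates for the Strategic Loss under Every Manipulation Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The strategic loss of Lechner and Urner charges a classifier both for its mistakes and for the feature manipulations that it invites. Every class of finite VC-dimension $d$ is learnable with this loss. Recent results on adversarial robustness give the agnostic sample complexity $O((d+\log(1/\delta))/\epsilon^2)$, which is optimal for the worst manipulation graph. We determine the leading term for every graph. Let $k\le d$ be the one-sided shattering dimension of the class with respect to the graph, and let $K=k+\log(e/\delta)$. We show that

$$O\Big(\frac{K}{\epsilon^2}+\frac d\epsilon\log\Big(e+\frac dK\Big)\Big)$$

examples suffice. The first term is necessary for every class and graph with $k\ge1$. The second is necessary in the worst case, up to its logarithm. The bound follows from a first-order guarantee that contains the best known graph-independent guarantee and also holds for the general adversarial loss. Our learner sees only the neighborhoods of its negative training points.

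## 1 Introduction

A lender that publishes its approval rule should expect some rejected applicants to adjust their records until they pass. How much data the lender needs depends on the rules it considers and on the adjustments that are available. For example, a feature that anyone can change at will cannot be used to reject anyone, so its effect need not be estimated precisely.

Lechner and Urner (2022) model the available adjustments by a manipulation graph. They introduce the *strategic loss*, which penalizes both misclassification and incentives to manipulate. Their main learnability result (Theorem 5 there) states that every VC-class is learnable with this loss under every graph, although proper learners can fail. The sample bound behind that theorem can be exponential in the VC-dimension.

The best graph-independent bound is now known, and it equals the bound for ordinary classification. It is attained by the graph with no edges, so it does not explain how manipulation affects the learning problem. Uniform convergence cannot give a smaller bound, since the strategic loss class has VC-dimension at least that of the hypothesis class (Lechner and Urner 2022, Observation 2).

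In this work, we show that a simple parameter of the class and the graph together determines the agnostic sample complexity at small error, up to universal constants. The VC-dimension enters only a lower-order term.

### 1.1 Related work

Strategic classification was formalized by Hardt et al. (2016), and manipulation graphs appear in Zhang and Conitzer (2021). The latter work and Cohen et al. (2024) study classification error after agents best-respond. That is a different objective, under which VC-classes need not be learnable.

The strategic loss is a one-sided adversarial loss. Montasser, Hanneke, and Srebro (2019) proved that VC-classes are adversarially learnable, and gave lower bounds through a *robust shattering dimension*. The same authors (2022) characterized adversarial learnability through a global one-inclusion graph. Montasser (2026) obtained bounds linear in $d$. The closest work to ours is that of Hanneke and Shaeiri (2026, Theorem 1). With $n$ examples and approximation error $L^*$, they obtain excess adversarial loss

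$$O\left(\sqrt{\frac{L^*(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}\right).\tag{1}$$

This bound transfers to the strategic loss: move each negative example to a copy of its point, and give perturbations only to the copies. We improve on (1).

We take several ideas from earlier work. Analyzing a bagged predictor at fixed leave-one-out perturbations comes from Montasser (2026) and Hanneke and Shaeiri (2026), who also truncate small losses. The conversion to high probability by prefix averaging and a validated threshold follows Aden-Ali et al. (2023) and Mathiasen, Qian, and Zhivotovskiy (2026). Attias, Hanneke, and Mansour (2022) used partial concepts in robust learning. Our packing lemma rests on the halving argument of Alon et al. (2021); see Zou (2026) for related chaining bounds. The second stage of our base rule is in the spirit of the star algorithm of Audibert (2007) and its offset analysis by Liang, Rakhlin, and Sridharan (2015).

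Agnostic rates governed by two dimensions are also known in multiclass learning (Cohen et al. 2025; Pabbaraju 2026). That approach reduces the set of labels to a short list, which does not help when there are only two labels.

### 1.2 Overview on contributions

**A graph-dependent upper bound.** We replace $d$ by the shattering dimension $k$ under the square root in (1). The resulting bound is never worse than (1), up to a constant (Theorem 1). The new step is to enlarge an empirical risk minimizer by other hypotheses. We show that hypotheses which cannot be usefully enlarged are approximately determined by their behavior on negative examples (Lemma 1).

**The optimal rate for each class and graph.** For every VC-class and graph with $k\geq1$, the agnostic sample complexity is $\Theta((k+\log(1/\delta))/\epsilon^2)$ once $\epsilon$ is below an explicit threshold (Corollary 1).

**Tightness of the remaining term.** A term $d/\epsilon$ is needed even when $k\le1$ (Theorem 2). We do not determine whether the logarithm multiplying it is needed.

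Proofs are given in the appendix.

## 2 Setup

### 2.1 Basic Learning Theoretic Notions

Let $\mathcal X$ be a domain and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension $1\le d<\infty$. Examples are drawn independently from a distribution $P$ over $\mathcal X\times\{0,1\}$. We call an example *positive* if its label is $1$ and *negative* otherwise. For a sample $S$, we write $S^{-i}$ for $S$ without its $i$-th example and $S_t$ for its first $t$ examples.

Logarithms are natural. The letter $C$ denotes universal constants, whose values may change between occurrences. We assume that all functions and events below are measurable, which is automatic on countable domains.

### 2.2 Strategic Classification

An edge $x\to x'$ of the manipulation graph means that $x$ can present as $x'$. Put

$$B(x)=\{x\}\cup\{x':x\to x'\},\qquad U(x,0)=B(x),\qquad U(x,1)=\{x\}.$$

For $f:\mathcal X\to[0,1]$, define

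$$\ell(f,x,y)=\sup_{z\in U(x,y)}|f(z)-y|.\tag{2}$$

This is convex in $f$. For binary $f$ it is exactly the strategic loss: it equals $1$ if $f(x)\ne y$, or if $f(x)=0$ and $x$ can move to a point that $f$ accepts. We then say that $f$ *errs* on $(x,y)$.

Write $L_P(f)$ and $L_S(f)$ for the expected and the average empirical loss. Let $L^*=\inf_{h\in\mathcal H}L_P(h)$, and let $\mathrm{opt}(S)$ be the least number of errors on $S$ of a hypothesis in $\mathcal H$.

The *agnostic sample complexity* $n_{\mathcal H,\to}(\epsilon,\delta)$ is the least sample size at which some learner achieves loss at most $L^*+\epsilon$ with probability at least $1-\delta$, for every $P$. The learner may be improper and may know the graph.

The following is the one-sided form of the robust shattering dimension of Montasser, Hanneke, and Srebro (2019).

**Definition 1.** Pairs $(x_1,z_1),\dots,(x_r,z_r)$ with $z_j\in B(x_j)$ are *shattered* if for every $b\in\{0,1\}^r$ some $h\in\mathcal H$ satisfies

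$$h(z_j)=1\ \text{ whenever } b_j=1,\qquad h\equiv0\text{ on }B(x_j)\ \text{ whenever } b_j=0.$$

The *strategic shattering dimension* $k=k(\mathcal H,\to)$ is the largest number of shattered pairs.

The points $z_j$ are shattered in the usual sense, so $k\le d$. Equality holds for the graph with no edges, but the gap can be arbitrarily large.

**Example 1.** Let $\mathcal H$ be the class of halfspaces in $\mathbb R^p$, so $d=p+1$. Suppose that the last $p-r$ features can be changed at will, and allow any further edges. A halfspace that vanishes on some $B(x)$ must ignore these features. Fixing $b_k=0$ in Definition 1 shows that such halfspaces shatter $k-1$ points. Hence $k\le r+2$, whatever $p$ is.

## 3 Learnability with the Strategic Loss

Throughout, let $K=k+\log(e/\delta)$.

### 3.1 Warm up: Shattered Pairs and Lower Bounds

Shattered pairs contain a copy of ordinary classification. As in the adversarial setting, this gives a lower bound.

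**Observation 1.** *There is a universal $c_0>0$ such that, for every class and graph with $k\ge1$ and all $\epsilon,\delta\le c_0$, we have $n_{\mathcal H,\to}(\epsilon,\delta)\ge c_0K/\epsilon^2$.*

For constant $\delta$, this leaves a factor of $d/k$ between the lower bound and (1).

### 3.2 A Matching Upper Bound

**Theorem 1.** *For every class $\mathcal H$ of VC-dimension $1\le d<\infty$ there is a deterministic learner with the following property. For every manipulation graph, every distribution $P$, every $n\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim P^n$, its output $\hat f:\mathcal X\to\{0,1\}$ satisfies*

$$L_P(\hat f)\le L^*+C\left(\sqrt{\frac{L^*K}{n}}+\frac Kn+\frac dn\log\Big(e+\min\Big\{\frac dK,\frac{nL^*}{d}\Big\}\Big)\right).$$

*The learner is not given $k$, $L^*$ or $\delta$. It accesses the graph only through the sets $B(x)$ of the negative examples in $S$.*

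Since $k\le d$ and $\log(e+t)\le1+\sqrt t$, Theorem 1 implies (1), including the optimal realizable rate. Using $L^*\le1$ and Observation 1 instead gives the following.

**Corollary 1.** *For every VC-class, every graph and all $\epsilon,\delta\in(0,1)$,*

$$n_{\mathcal H,\to}(\epsilon,\delta)\le C\Big(\frac K{\epsilon^2}+\frac d\epsilon\log\Big(e+\frac dK\Big)\Big).$$

*If moreover $k\ge1$, $\epsilon,\delta\le c_0$ and $\epsilon\le K/(d\log(e+d/K))$, then, with universal constants,*

$$n_{\mathcal H,\to}(\epsilon,\delta)=\Theta\Big(\frac{k+\log(1/\delta)}{\epsilon^2}\Big).$$

In this range, knowing the whole graph saves at most a constant factor over seeing the neighborhoods of the training points.

**Remark 1.** The proof of Theorem 1 never uses that $U(x,1)=\{x\}$. The bound holds for the loss (2) with arbitrary nonempty sets $U(x,y)$. In that case, Definition 1 is read with $B(x)=U(x,0)$, and the learner sees the sets $U(x_i,y_i)$ of its sample. Theorem 1 therefore strengthens (1) for the general adversarial loss as well. One-sidedness is what makes the lower bound match.

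### 3.3 The Learner

All ties between hypotheses are broken by a fixed well-ordering of $\mathcal H$.

**Enlarging an empirical risk minimizer.** Given samples $T_1,T_2$, let $\hat h\in\mathcal H$ minimize the total number of errors on $T_1$ and $T_2$. For $j=1,2$ define

$$\begin{aligned}\Gamma_j(h,h')={}&\#\{\text{positive examples in }T_j\text{ on which }h\text{ errs and }h'\text{ does not}\}\\&-4\,\#\{\text{negative examples in }T_j\text{ on which }h'\text{ errs and }h\text{ does not}\}.\end{aligned}$$

This is a cautious estimate of the benefit of also accepting the points that $h'$ accepts. Let $h_j\in\mathcal H$ maximize $\Gamma_j(\hat h,\cdot)$, and set

$$g_{T_1,T_2}=\hat h+\tfrac18(1-\hat h)(h_1+h_2).$$

**Bagging.** Assign each example of $S$ independently and uniformly to one of three parts $T_0,T_1,T_2$. Let $p_S=\mathbb E[g_{T_1,T_2}]$, where the expectation is over the assignment.

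**Clipping.** Let $\mu(S)=1+\mathrm{opt}(S)$. Let $\kappa(S)$ be one plus the largest number of shattered pairs whose first entries are points of negative examples in $S$. Thus $1\le\kappa(S)\le k+1$. The convex function

$$F_S(\beta)=\beta\mu(S)+\frac{\kappa(S)}\beta+d\log\frac e\beta$$

is minimized over $(0,1]$ at

$$\eta(S)=\min\left\{1,\ \frac d{2\mu(S)}+\sqrt{\frac{d^2}{4\mu(S)^2}+\frac{\kappa(S)}{\mu(S)}}\right\}.$$

Set $q_S=\psi_{\eta(S)}\circ p_S$, where $\psi_\eta(t)=\min\{1,\max\{0,(1+2\eta)t-\eta\}\}$. The function $q_S$ takes finitely many values and does not depend on the order of $S$.

**Averaging and rounding.** Let $N=\lfloor n/3\rfloor$, and define

$$\bar q=\frac1N\sum_{t=N+1}^{2N}q_{S_{t-1}},\qquad f_j=\mathbf 1[\bar q>j/N]\quad(0\le j<N).$$

Output the first $f_j$ with the fewest errors on examples $2N+1,\dots,3N$. If $n<3$, output any fixed classifier.

The main step of the analysis bounds the leave-one-out error of $p_S$ at any fixed choice of manipulations.

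**Lemma 1.** *Let $S=((x_i,y_i))_{i=1}^n$ be any sample. Let $J\subseteq[n]$ have size $m$, and fix $z_i\in U(x_i,y_i)$ for $i\in J$. Then*

$$\sum_{i\in J}|p_{S^{-i}}(z_i)-y_i|\le\mathrm{opt}(S)+C\Big(\sqrt{\kappa(S)\,m}+d\log\Big(e+\frac md\Big)\Big).$$

Two quantities can pay for the overfitting of $\hat h$. One is the number of training errors that the chosen points $z_i$ do not expose. The other is the benefit of enlarging $\hat h$. We show that, above the scale of these two quantities, packing numbers are controlled by $k$. Below that scale, fluctuations are controlled by $d$, and the two quantities absorb them up to the last term of the lemma.

Clipping then removes the dependence on $m$.

**Lemma 2.** *For every sample $S=((x_i,y_i))_{i=1}^n$ and every $\beta\in(0,1]$,*

$$\sum_{i=1}^n\ell(q_{S^{-i}},x_i,y_i)\le\mathrm{opt}(S)+C\,F_S(\beta).$$

## 4 The Role of the VC-dimension

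The VC-dimension cannot be removed from Theorem 1. To show this, we combine the pseudo-cubes of Brukhim et al. (2022) with a device from Lechner and Urner (2022, Observation 1), in which each hypothesis accepts a point of its own.

**Theorem 2.** *For every $d\ge1$ there are a class of VC-dimension at most $d$ and a graph with $k\le1$ such that $n_{\mathcal H,\to}(\epsilon,\delta)>d/(48\epsilon)$ for all $\epsilon,\delta<1/24$. This holds even if only distributions with $L^*=0$ are allowed.*

Fix $1\le k\le d$, and consider all classes and graphs whose two dimensions are at most $k$ and $d$. By Observation 1 and Theorem 2, their worst-case sample complexity is $\Omega(K/\epsilon^2+d/\epsilon)$ for all $\epsilon,\delta$ below a universal constant. Corollary 1 matches this up to the factor $\log(e+d/K)$ in the second term.

## 5 Conclusion

For every VC-class and every manipulation graph with $k\geq 1$, the strategic shattering dimension determines the leading term of the agnostic sample complexity. One learner attains this rate for all graphs, and it also attains the optimal graph-independent first-order bound. It remains open whether the logarithm in the lower-order term is necessary. Our learner averages over exponentially many partitions, and we make no claim about its computational efficiency.

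## Appendix A: Combinatorial and Probabilistic Basics

By Sauer's lemma, $\mathcal H$ induces at most $(e+em/d)^d$ patterns on any $m$ points.

We use Dudley's inequality (Vershynin 2018, Theorem 8.1.3) in the following form. Let $\mathcal A$ be a nonempty family of subsets of an $m$-element set. Let $M(r)$ be the largest size of a subfamily whose pairwise symmetric differences have size at least $r$. Let the $\sigma_i$ be independent, each either a uniform sign or identically zero. Then

$$\mathbb E\max_{A\in\mathcal A}\sum_{i\in A}\sigma_i\le C\int_0^{\sqrt m}\sqrt{\log M(u^2)}\,du.\tag{3}$$

A family $\mathcal F\subseteq\{0,1,*\}^I$ *shatters* $Q\subseteq I$ if its restrictions to $Q$ include all of $\{0,1\}^Q$. Two members *conflict* at a coordinate if one has value $0$ there and the other has value $1$.

**Lemma 3.** *Let $|I|\le m$, $0<r\le m$, and let $\kappa\ge1$ be an integer. Suppose that $\mathcal F\subseteq\{0,1,*\}^I$ shatters no set larger than $\kappa$, and that any two distinct members conflict on at least $r$ coordinates. Then $\log|\mathcal F|\le C\kappa\log^2(em/r)$.*

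**Proof.** Assume $M=|\mathcal F|\ge2$. Draw $t=\kappa+\lceil(2m/r)\log M\rceil$ coordinates uniformly with replacement. A given pair has no conflict among them with probability at most $e^{-tr/m}\le M^{-2}$. So for some draw every pair still conflicts. Restrict $\mathcal F$ to this sequence of $t$ coordinates. It still shatters no set larger than $\kappa$.

Let $\mathrm{sh}(\mathcal F')$ count the sets shattered by a subfamily $\mathcal F'$, including the empty set when $\mathcal F'\neq\emptyset$. Then $\mathrm{sh}(\mathcal F)\le(et/\kappa)^\kappa$. Write $\mathcal F'_{i,b}$ for the members with value $b$ at $i$. We have

$$\mathrm{sh}(\mathcal F'_{i,0})+\mathrm{sh}(\mathcal F'_{i,1})\le\mathrm{sh}(\mathcal F').$$

Indeed, neither family on the left shatters a set containing $i$, and if both shatter $Q$, then $\mathcal F'$ shatters $Q\cup\{i\}$.

Given $f\in\mathcal F$, scan the coordinates in order, starting with $\mathcal F'=\mathcal F$. At coordinate $i$, let $b$ be the bit that minimizes $\mathrm{sh}(\mathcal F'_{i,b})$, with ties going to $0$. If $f_i=b$, mark $i$ and replace $\mathcal F'$ by $\mathcal F'_{i,b}$. Each mark at least halves $\mathrm{sh}(\mathcal F')$, and $f$ stays in $\mathcal F'$. There are therefore at most $a=\kappa\log_2(et/\kappa)$ marks.

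Two members with the same marked set pass through the same subfamilies. They agree at marked coordinates, and both lie in $\{1-b,*\}$ at each unmarked one. They have no conflict, so they are equal. Hence

$$M\le\sum_{j\le a}\binom tj\le\Big(\frac t\kappa\Big)^a\Big(1+\frac\kappa t\Big)^t\le\Big(\frac{et}\kappa\Big)^a.$$

Put $u=(\log M)/\kappa$. Since $t/\kappa\le(2+2u)m/r$, we get

$$u\le2\log^2(et/\kappa)\le4\log^2(em/r)+4\log^2(2+2u)\le4\log^2(em/r)+u/2+C.$$

Rearranging proves the lemma. ∎

**Lemma 4.** *Let $\beta\in(0,1]$ and $\lambda>0$, and consider the inequalities*

$$X\le(1+\beta)Y+2\lambda/\beta,\qquad Y\le(1+\beta)X+2\lambda/\beta.$$

*(a) Let $X$ be the sum of a finite adapted sequence of $[0,1]$-valued variables, and let $Y$ be the sum of their conditional means given the past. Then each inequality fails with probability at most $e^{-\lambda}$.*

*(b) Let $A_1\subseteq\dots\subseteq A_r$ be sets of examples. Let $X_j$ count how many of $N$ independent examples lie in $A_j$, and let $Y_j=NP(A_j)$. Then each inequality holds for all pairs $(X_j,Y_j)$ simultaneously, except with probability $2e^{-\lambda}$.*

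**Proof.** For $\xi\in[0,1]$, convexity gives $e^{\theta\xi}\le1+(e^\theta-1)\xi$. So in (a), successive conditioning gives $\mathbb E\exp(\theta X-(e^\theta-1)Y)\le1$. Apply Markov's inequality with $\theta=\pm\beta$, and use $e^\beta-1\le\beta(1+\beta)$ and $1-e^{-\beta}\ge\beta/(1+\beta)$.

For (b), first let the number of examples be Poisson with mean $N$. Counts of disjoint sets are then independent Poisson variables, so $\exp(\theta X_j-(e^\theta-1)Y_j)$ is a martingale in $j$ with mean one. The maximal inequality bounds each failure probability by $e^{-\lambda}$. Failure of the first inequality is preserved by adding examples, and failure of the second by removing them. The Poisson variable has median $N$, so the failure probability with exactly $N$ examples is at most twice as large. ∎

## Appendix B: Proofs

### Proof of Observation 1

Take shattered pairs $(x_j,z_j)$, $j\in[k]$. Map any distribution on $[k]\times\{0,1\}$ to one on $\mathcal X\times\{0,1\}$ by $(j,0)\mapsto(x_j,0)$ and $(j,1)\mapsto(z_j,1)$.

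For each $b\in\{0,1\}^k$, the hypothesis in Definition 1 has strategic loss equal to the classification error of $b$. Conversely, for any classifier $f$, the classification error of $j\mapsto f(z_j)$ is at most the strategic loss of $f$.

A strategic learner thus yields an agnostic learner for $\{0,1\}^{[k]}$ with the same sample size. Such a learner needs $\Omega((k+\log(1/\delta))/\epsilon^2)$ examples (Shalev-Shwartz and Ben-David 2014, Theorem 6.8). ∎

### Proof of Lemma 1

Assume $m\ge1$ and write $\kappa=\kappa(S)$. Partition $[n]$ uniformly at random into $T_0,T_1,T_2$, and identify index sets with subsamples. Let $\hat h,h_1,h_2$ and $g=g_{T_1,T_2}$ be as in Section 3.3. Given $i\in T_0$, the mean of $g$ is $p_{S^{-i}}$. Since $|g(z_i)-y_i|$ is affine in $g(z_i)\in[0,1]$, the left side of the lemma equals $3\,\mathbb EZ$, where

$$Z=\sum_{i\in J\cap T_0}|g(z_i)-y_i|.$$

For $D\subseteq[n]$, write $|D|_a=|D\cap T_a|$. Let $D^+$ and $D^-$ be the indices of positive and of negative examples in $D$. For $h\in\mathcal H$, put

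$$E_h=\{i\in[n]:\ell(h,x_i,y_i)=1\},\qquad A_h=\{i\in J:h(z_i)\ne y_i\}.$$

Then $A_h\subseteq E_h$. Call the indices in $E_h\setminus A_h$ *loose* for $h$. For $j=1,2$, define

$$s_j(h)=|E_h\setminus A_h|_j,\qquad G_j(h)=\max_{h'\in\mathcal H}\Gamma_j(h,h'),\qquad R_j(h)=s_j(h)+G_j(h).$$

In this notation,

$$\Gamma_j(h,h')=|(E_h\setminus E_{h'})^+|_j-4\,|(E_{h'}\setminus E_h)^-|_j.$$

Taking $h'=h$ shows $G_j(h)\ge0$. The value $R_j(h)$ is determined by $T_j$ and the pair $(A_h,E_h)$.

**Step 1: The three parts have comparable counts.** Let $\mathcal D$ consist of all sets $A_h\setminus A_{h'}$, $(A_h\setminus A_{h'})^+$, $(A_h\setminus A_{h'})^-$ and $A_h\triangle A_{h'}$. By Sauer's lemma, $|\mathcal D|\le4(e+em/d)^{2d}$. Put $\gamma=1/800$ and

$$W=\max_{D\in\mathcal D}\ \max_{a\ne b}\ \big(|D|_a-(1+\gamma)|D|_b\big).$$

We have $W\ge0$ because $\emptyset\in\mathcal D$. For $\theta=\gamma/3$,

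$$e^\theta+e^{-(1+\gamma)\theta}\le2-\gamma\theta+3\theta^2=2.$$

By independence, $\mathbb E\exp(\theta(|D|_a-(1+\gamma)|D|_b))\le1$ for each $D$ and $a\neq b$. Thus $\mathbb Ee^{\theta W}\le6|\mathcal D|$, and Jensen's inequality gives

$$\mathbb EW\le Cd\log(e+m/d).\tag{4}$$

**Step 2: The benefit of enlarging carries over to $T_0$.** Let

$$X_j=(A_{\hat h}\setminus A_{h_j})^+,\qquad X'_j=(A_{h_j}\setminus A_{\hat h})^-.$$

These are the positive and the negative indices $i\in J$ with $\hat h(z_i)=0$ and $h_j(z_i)=1$. By the definition of $g$,

$$Z=|A_{\hat h}|_0-\frac18\sum_{j=1}^2\big(|X_j|_0-|X'_j|_0\big).$$

Since $A_{h_j}\subseteq E_{h_j}$, we have

$$\begin{aligned}|X_j|_j&\ge|(E_{\hat h}\setminus E_{h_j})^+|_j-|(E_{\hat h}\setminus A_{\hat h})^+|_j,\\|X'_j|_j&\le|(E_{h_j}\setminus E_{\hat h})^-|_j+|(E_{\hat h}\setminus A_{\hat h})^-|_j.\end{aligned}$$

The definition of $W$ and the choice of $h_j$ now give

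$$|X_j|_0-|X'_j|_0\ \ge\ \tfrac12|X_j|_j-2|X'_j|_j-2W\ \ge\ \tfrac12G_j(\hat h)-2s_j(\hat h)-2W.$$

Also, since $|A_{\hat h}|_j=|E_{\hat h}|_j-s_j(\hat h)$,

$$|A_{\hat h}|_0=\frac12\sum_{j=1}^2\Big(|E_{\hat h}|_j-s_j(\hat h)+|A_{\hat h}|_0-|A_{\hat h}|_{3-j}\Big).$$

Substitute the last two displays into the formula for $Z$. Using $\frac12s_j+\frac18G_j\ge\frac18R_j$, we obtain

$$Z\le\frac{|E_{\hat h}|_1+|E_{\hat h}|_2}2+\frac12\sum_{j=1}^2\Big(|A_{\hat h}|_0-|A_{\hat h}|_{3-j}-\tfrac18R_j(\hat h)\Big)+\frac W2.\tag{5}$$

**Step 3: Distances are controlled by conflicts on negative examples.** Associate with $h$ the vector $\phi_h\in\{0,1,*\}^{J^-}$ that equals $1$ on $A_h$, equals $0$ outside $E_h$, and equals $*$ at loose indices. The value $1$ at $i$ means $h(z_i)=1$, and the value $0$ means $h\equiv0$ on $B(x_i)$. By the definition of $\kappa$, these vectors shatter no set larger than $\kappa$. Let $c(h,h')$ be the number of conflicts between $\phi_h$ and $\phi_{h'}$.

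Fix $j$ and $h,h'$. Write $c=c(h,h')$ and $s=s_j(h)+s_j(h')$. An index that is loose for neither hypothesis lies in $A_h\triangle A_{h'}$ exactly when it lies in $E_h\triangle E_{h'}$. If it lies in these sets and is negative, it is a conflict. Therefore

$$|(E_h\triangle E_{h'})^-|_j\le c+s,\qquad|A_h\triangle A_{h'}|_j\le c+s+|(E_h\triangle E_{h'})^+|_j.$$

Adding $\Gamma_j(h,h')\le G_j(h)$ and $\Gamma_j(h',h)\le G_j(h')$ gives

$$|(E_h\triangle E_{h'})^+|_j\le G_j(h)+G_j(h')+4(c+s).$$

So $|A_h\triangle A_{h'}|_j\le5\big(c+R_j(h)+R_j(h')\big)$. Now define

$$W_j=\max_{h,h'}\big(|A_h\triangle A_{h'}|-5|A_h\triangle A_{h'}|_j\big).$$

This depends only on $T_j$. Applying the definition of $W$ to the other two parts shows $0\le W_j\le2W$. We conclude that

$$|A_h\triangle A_{h'}|\le25\,c(h,h')+25\big(R_j(h)+R_j(h')\big)+W_j.\tag{6}$$

**Step 4: A net with variable radius.** Condition on $T_j$. Choose one representative for each of the finitely many pairs $(A_h,E_h)$, and go through them in order of nondecreasing $R_j$. Keep $h$ unless some previously kept $h'$ satisfies

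$$|A_h\triangle A_{h'}|\le100R_j(h)+2W_j.\tag{7}$$

Let $\mathcal N_j$ be the set of kept hypotheses. It depends only on $T_j$, and every $h\in\mathcal H$ satisfies (7) with some $h'\in\mathcal N_j$.

Suppose that $h$ and $h'$ are both kept, with $h$ the later one. Then (7) fails and $R_j(h')\le R_j(h)$. The last two terms of (6) therefore sum to less than $|A_h\triangle A_{h'}|/2$, and so

$$c(h,h')\ge|A_h\triangle A_{h'}|/50.$$

By Lemma 3, the packing numbers of $\{A_h:h\in\mathcal N_j\}$ satisfy $\log M(r)\le C\kappa\log^2(em/r)$ for $0<r\le m$.

Given $T_j$, each remaining index goes to $T_0$ or $T_{3-j}$ by an independent fair coin. Put $Y_j=\max_{h'\in\mathcal N_j}\big(|A_{h'}|_0-|A_{h'}|_{3-j}\big)$. By (3),

$$\mathbb EY_j\le C\sqrt\kappa\int_0^{\sqrt m}\log(em/u^2)\,du\le C\sqrt{\kappa m}.\tag{8}$$

**Step 5: Conclusion.** Choose $h'\in\mathcal N_j$ that satisfies (7) with $h=\hat h$. Apply the definition of $W$ to $A_{\hat h}\setminus A_{h'}$ and to $A_{h'}\setminus A_{\hat h}$. This gives

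$$|A_{\hat h}|_0-|A_{\hat h}|_{3-j}\le Y_j+\gamma|A_{\hat h}\triangle A_{h'}|+2W\le Y_j+\tfrac18R_j(\hat h)+3W.$$

Substituting into (5),

$$Z\le\frac{|E_{\hat h}|_1+|E_{\hat h}|_2}2+\frac{Y_1+Y_2}2+4W.$$

Compare $\hat h$ with a fixed hypothesis that makes $\mathrm{opt}(S)$ errors on $S$. Each index lies in $T_1\cup T_2$ with probability $2/3$, so the first term has expectation at most $\mathrm{opt}(S)/3$. The lemma now follows from (4) and (8). ∎

### Proof of Lemma 2

Write $\eta=\eta(S)$, $\kappa=\kappa(S)$ and $\eta_i=\eta(S^{-i})$. Shattered pairs have distinct first entries, so deleting one example lowers $\kappa$ by at most one. It also lowers $\mu$ by at most one. Neither quantity increases, and both remain at least one, so each is at most halved. The formula for $\eta$ then gives $\eta/2\le\eta_i\le2\eta$.

Let $J$ be the set of indices with $\ell(q_{S^{-i}},x_i,y_i)>0$, and let $m=|J|$. For $i\in J$, choose $z_i\in U(x_i,y_i)$ attaining the supremum in (2), and put $a_i=|p_{S^{-i}}(z_i)-y_i|$. Since $\psi_\eta(1-t)=1-\psi_\eta(t)$ and the loss is positive,

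$$\ell(q_{S^{-i}},x_i,y_i)=\psi_{\eta_i}(a_i)\le(1+2\eta_i)a_i-\eta_i\le(1+4\eta)a_i-\eta/2.$$

By Lemma 1, for some universal $C_1\ge1$, the total leave-one-out loss is at most

$$(1+4\eta)\,\mathrm{opt}(S)+C_1\sqrt{\kappa m}+C_1d\log(e+m/d)-\eta m/2.$$

We have $C_1\sqrt{\kappa m}\le\eta m/4+C_1^2\kappa/\eta$. The inequality $\log t\le at+\log(1/a)$ with $a=\eta/(4C_1)$ gives

$$C_1d\log(e+m/d)\le\eta m/4+Cd\log(e/\eta).$$

The total is thus at most $\mathrm{opt}(S)+CF_S(\eta)$. Finally, $F_S(\eta)\le F_S(\beta)$ by the choice of $\eta$. ∎

### Proof of Theorem 1

The claim is trivial for $n<3$, so assume $N\ge1$. Fix $\beta\in(0,1]$, which is used only in the analysis. Fix $h^*\in\mathcal H$ with $L_P(h^*)\le L^*+1/n$. Put

$$\lambda=\log(11/\delta),\qquad\Delta=K/\beta+d\log(e/\beta).$$

For nonnegative quantities, write $X\preceq Y$ if $X\le(1+C\beta)Y+C\Delta$. A bounded number of such relations can be chained. Since $\lambda\le CK$, the inequalities of Lemma 4 have this form.

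For $N<t\le2N$, let $\xi_t=\ell(q_{S_{t-1}},x_t,y_t)$. Its mean given $S_{t-1}$ is $L_P(q_{S_{t-1}})$. By convexity and Lemma 4(a),

$$NL_P(\bar q)\le\sum_tL_P(q_{S_{t-1}})\preceq\sum_t\xi_t.\tag{9}$$

Next, let $\mathcal G_t$ be the $\sigma$-field generated by the unordered multiset $S_t$ and by examples $t+1,\dots,2N$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable. By exchangeability, Lemma 2 and $\kappa(S_t)\le K$,

$$\mathbb E[\xi_t\mid\mathcal G_t]=\frac1t\sum_{i=1}^t\ell(q_{S_t^{-i}},x_i,y_i)\le(1+C\beta)L_{S_t}(h^*)+\frac{C\Delta}t.$$

Applying Lemma 4(a) in order of decreasing $t$ gives

$$\sum_t\xi_t\preceq\sum_tL_{S_t}(h^*).\tag{10}$$

The right side equals $\sum_{i\le2N}w_i\,\ell(h^*,x_i,y_i)$, where $w_i=\sum_{t=\max\{i,N+1\}}^{2N}1/t$. These weights lie in $[0,1]$ and sum to $N$. A third use of Lemma 4(a) gives

$$\sum_tL_{S_t}(h^*)\preceq NL_P(h^*).\tag{11}$$

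Now condition on the first $2N$ examples. As $j$ grows, the set of positive examples on which $f_j$ errs increases, and the set of negative examples on which it errs decreases. Apply both inequalities of Lemma 4(b) to both chains, using examples $2N+1,\dots,3N$. Since $\hat f$ has the fewest errors on these examples,

$$NL_P(\hat f)\preceq N\min_jL_P(f_j).$$

On any example $(x,y)$, at most $N\ell(\bar q,x,y)+1$ of the $N$ classifiers $f_j$ err. Hence $N\min_jL_P(f_j)\le NL_P(\bar q)+1$.

The total failure probability is at most $(3+8)e^{-\lambda}=\delta$. Outside the failure event, the last two inequalities and (9)–(11) give

$$L_P(\hat f)\le L^*+C\Big(\beta L^*+\frac K{\beta n}+\frac dn\log\frac e\beta\Big).\tag{12}$$

If $L^*=0$, take $\beta=1$. Otherwise take

$$\beta=\min\Big\{1,\ \max\Big\{\sqrt{\frac K{nL^*}},\ \frac d{nL^*}\Big\}\Big\}.$$

Then $\beta L^*\le\sqrt{L^*K/n}+d/n$ and $K/(\beta n)\le\sqrt{L^*K/n}+K/n$. For the last term of (12) we have two bounds:

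$$\log\frac1\beta\le\log\Big(e+\frac{nL^*}d\Big),\qquad d\log\frac1\beta=d\log\frac dK+d\log\frac K{\beta d}\le d\log\Big(e+\frac dK\Big)+\frac K\beta.$$

Use the first if $nL^*/d\le d/K$ and the second otherwise. Substituting into (12) proves the theorem. ∎

### Proof of Theorem 2

Brukhim et al. (2022, Theorem 2) construct a multiclass class of Natarajan dimension $1$ and infinite DS dimension. Consequently, for every $d$ there are a finite alphabet $\Sigma$ and a nonempty $V\subseteq\Sigma^d$ with two properties:

1. For every $v\in V$ and $i\in[d]$, some $v'\in V$ differs from $v$ exactly in coordinate $i$.
2. No projection of $V$ onto two distinct coordinates contains a product $\{a,b\}\times\{a',b'\}$ with $a\ne b$ and $a'\ne b'$.

**Construction.** For each $i$, group the members of $V$ that agree outside coordinate $i$. By property 1, every group has at least two members. We can therefore form at least $|V|/3$ disjoint pairs within groups, which we call $i$-pairs.

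Under a uniformly random coloring $\chi:[d]\times\Sigma\to\{0,1\}$, an $i$-pair $\{v,v'\}$ has $\chi(i,v_i)\ne\chi(i,v'_i)$ with probability $1/2$. Fix a coloring with at least $d|V|/6$ such *bichromatic* pairs in total.

The domain consists of $[d]\times\Sigma$, a point $w_v$ for each $v\in V$, and an isolated point $o$. The edges are as follows:

- A point $(i,a)$ of color $0$ has edges to every $(i,b)$ of color $1$, and to every $w_v$ with $v_i\ne a$.
- Each point of color $1$ and each $w_v$ has edges to all the points $w_{v'}$.

Let $h_v$ accept exactly $w_v$ and the points $(i,v_i)$ of color $1$. Let $\mathcal H=\{h_v:v\in V\}$. For $(i,a)$ of color $0$, the hypothesis $h_v$ vanishes on $B(i,a)$ exactly when $v_i=a$.

**Dimensions.** Each $w_v$ is accepted by only one hypothesis, so it lies in no shattered set of size at least two. Each hypothesis accepts at most $d$ other points. The VC-dimension is thus at most $d$.

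Suppose that two pairs are shattered. For each first entry $x$, some hypothesis vanishes on $B(x)$ and some does not. The first entries are therefore points $(i,a)$ and $(i',a')$ of color $0$. Each second entry is accepted by at least two hypotheses, so the second entries are points $(i,b)$ and $(i',b')$ of color $1$.

Shattering then says that $(v_i,v_{i'})$ takes every value in $\{a,b\}\times\{a',b'\}$. If $i\ne i'$, this contradicts property 2. If $i=i'$, it forces $a=b'$, which contradicts the colors. Hence $k\le1$.

**Lower bound.** Let $\alpha=24\epsilon$. Let $P_v$ give mass $1-\alpha$ to $(o,0)$ and mass $\alpha/d$ to each example

$$u_i(v)=\big((i,v_i),\chi(i,v_i)\big),\qquad i\in[d].$$

Then $L_{P_v}(h_v)=0$. Consider any learner that uses $n\le d/(48\epsilon)$ examples. Let $X_v$ be the fraction of the examples $u_i(v)$ on which its output errs when it is trained on $P_v$.

For a bichromatic $i$-pair $\{v,v'\}$, every classifier errs on $u_i(v)$ or on $u_i(v')$, because the negative point has an edge to the positive one. Samples from $P_v$ and $P_{v'}$ can be coupled to coincide unless coordinate $i$ is drawn. They therefore coincide with probability at least $1-n\alpha/d\ge1/2$. Summing over the bichromatic pairs gives

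$$\sum_{v\in V}\mathbb EX_v\ge\frac1d\cdot\frac{d|V|}6\cdot\frac12=\frac{|V|}{12}.$$

So some $v$ has $\mathbb EX_v\ge1/12$. Since $X_v\le1$, we get $\Pr[X_v>1/24]\ge1/24>\delta$. On this event, the learner's loss exceeds $\alpha/24=\epsilon$. ∎
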